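# The Critical Modification Ratio of Regularized Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** When instances are added to or removed from a training set, region tests confine the updated linear classifier to a sphere or to part of one. They stop being informative once the modified fraction is large. We determine how large that fraction can really be. For L2-regularized logistic regression on $n$ bounded instances with regularization constant $n^{-4/5}\lesssim C\lesssim1$, random modifications have the critical ratio $\rho_\star\asymp\min\{1,(C^2n)^{2/3}\}$. In the worst case over data sets, dimensions and test instances, a modification of ratio $\rho$ changes a predicted label with probability $\min\{1,\sqrt{\rho/\rho_\star}\}$, up to logarithmic factors and an additive $O((Cn)^{-1/2})$. No margin condition is assumed. We also find the worst-case change of a linear score. For $C\ll n^{-1/2}$ it is polynomially smaller than the worst-case radius of the sphere.

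## 1. INTRODUCTION

A classifier is often in use for longer than its training set stays unchanged. Incremental learning updates it by following the solution path [3] or by a warm start [4]. Sensitivity analysis asks whether the update would change anything that matters. Earlier answers fall into two categories.

The first category bounds the coefficient vector. Okumura et al. [2] enclose it in a sphere computed from the modified instances, and Hanada et al. [5, 6] treat more general modifications. Zhou et al. [1] cut the sphere with a half space obtained from an approximate gradient, and name large modification ratios as a remaining weakness. Uniform stability [7] rests on the same strong convexity as the sphere. For $k$ random changes, the radius is typically of order $\sqrt k/(Cn)$ when the classes overlap. It therefore reaches order one at $k/n\approx C^2n$.

The second category concerns labels. Devroye and Wagner [8] obtain distribution-free bounds for potential function rules, whose scores are sums of independent terms. For regularized learners, the bounds in [7, 9] apply to Lipschitz losses, which do not detect a small score changing sign. Ensembling gives stability by changing the learner [10].

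We know of no result identifying the ratio at which the classifier itself becomes unstable. We find that it is $(C^2n)^{2/3}$, which for weak regularization lies far beyond the reach of the sphere. The reason is that a score can fluctuate quickly only along a direction with much gradient noise and little curvature. Such a direction requires many badly misclassified instances, and the total loss of the optimum is too small to let their margins wander far.

The contributions are the following.

- First, we bound the expected ratio of gradient noise to curvature, over all directions at once, for every data set (Theorem 1).
- Second, we deduce a bound on the change of any fixed linear score (Theorem 2).
- Third, we prove that labels are stable up to the critical ratio (Theorem 3).
- Fourth, we construct a four-dimensional data set showing that the exponents are optimal (Theorems 4 and 5).

Several ideas are borrowed. Excluding soft directions by integrating by parts follows Wegner's estimate for random operators [11]. The monotone test function in Lemma 4 comes from the Malliavin–Stein method [12]. The passage from average sensitivity to noise sensitivity is due to Peres [13]. Polynomial approximation on random restrictions is also used for sigmoid circuits in [14].

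Section 2 fixes the model and the two tasks. Section 3 proves the upper bounds, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. NOTATION AND BACKGROUND

### 2.1 Problem Setup

Fix an arbitrary pool of $N$ instances $(x_j,y_j)$ with $y_j=\pm1$, in any dimension. Every instance, including a test instance, has the form $x=(1,\tilde x)$ with $\|\tilde x\|\le1/2$. The first coordinate carries the bias. Put $z_j=y_jx_j$ and $\ell(m)=\log(1+e^{-m})$. For $D\subseteq[N]$, let $w(D)$ minimize

$$P_D(w)=\frac\lambda2\|w\|^2+\sum_{j\in D}\ell(z_j^\top w).$$

The original training set $D_0$ contains each instance independently with probability $1/2$. An independent set $T_0$ contains each instance independently with probability $\rho\le1/2$. The updated set is $D_1=D_0\triangle T_0$, so $T_0\setminus D_0$ is added and $T_0\cap D_0$ is removed.

In the notation of [1], $n_0\approx N/2$, $C=\lambda/n_0$ and $P_{up}\approx2\rho$. We hold $\lambda$ fixed during the update, whereas [1] holds $C$ fixed. Throughout,

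$$N^{1/5}\le\lambda\le N,\qquad \mu=N/\lambda^2,\qquad \rho_\star=\min\{1,\mu^{-2/3}\},$$

and $N$ exceeds an absolute constant. The letters $K$ and $c$ denote positive absolute constants that may change from line to line.

Let $\sigma(m)=1/(1+e^{-m})$, $\alpha=1-\sigma=-\ell'$ and $\kappa=\sigma\alpha=\ell''$. The logarithms of these three functions are 1-Lipschitz. For a given $D$, write $w=w(D)$ and $m_j=z_j^\top w$, and let $\sigma_j,\alpha_j,\kappa_j,\ell_j$ be the values at $m_j$. Set

$$H=\lambda I+\sum_{j\in D}\kappa_jz_jz_j^\top,\qquad \|v\|_H^2=v^\top Hv,\qquad \|u\|_*^2=u^\top H^{-1}u .$$

Then $\|z_j\|_*^2\le2/\lambda$, and

$$\sum_{k\in D}\kappa_k(z_k^\top v)^2\le\|v\|_H^2,\qquad \Big\|\sum_{k\in D}a_kz_k\Big\|_*^2\le\sum_{k\in D}\frac{a_k^2}{\kappa_k}.\tag{1}$$

For $T\subseteq[N]$, the *noise-to-curvature ratio* is

$$\Lambda_T(D)=\max_{\|u\|_H=1}\ \sum_{j\in T}\alpha_j^2(z_j^\top u)^2,\qquad \Lambda=\Lambda_{[N]}\le 2N/\lambda .$$

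### 2.2 Sensitivity analysis tasks

We study the two tasks of [1, 2].

**Task 1. Sensitivity of coefficients.** For a fixed unit vector $\eta$, bound

$$V_\rho(\eta)=\mathbb E\big(\eta^\top w(D_1)-\eta^\top w(D_0)\big)^2 .$$

In our normalization the sphere of [2] has radius $\|\nabla P_{D_1}(w(D_0))\|/(2\lambda)$. Given $D_0$, its mean square is at least $\rho(1-\rho)\sum_j\alpha_j^2/(4\lambda^2)$. This is of order $\rho\mu$ whenever a constant fraction of the pool is misclassified.

**Task 2. Sensitivity of test instance labels.** For a fixed test instance $x$, put $s(D)=x^\top w(D)$. With $\operatorname{sgn}0=1$, bound

$$F_\rho(x)=\Pr[\operatorname{sgn}s(D_1)\ne\operatorname{sgn}s(D_0)].$$

Averaging over a test set gives the expected fraction of changed labels.

### 2.3 Tools

Let $\epsilon_j=1$ if $j\in D$ and $\epsilon_j=-1$ otherwise. Write $\Delta_jf=f(D\cup j)-f(D\setminus j)$ and $\Delta_I=\prod_{j\in I}\Delta_j$. Suppose that $D$ is uniform and that $U_j$ does not depend on $\epsilon_j$. Averaging over one or two signs gives

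$$\mathbb E[\epsilon_jU_jf]=\mathbb E[1_{j\in D}\,U_j\Delta_jf],\tag{2}$$

$$\mathbb E\Big(\sum_j\epsilon_jU_j\Big)^2=2\,\mathbb E\sum_{j\in D}U_j^2+\mathbb E\sum_{i\ne j\in D}\Delta_iU_j\,\Delta_jU_i .\tag{3}$$

If $D'$ arises by toggling each element of $J$ independently with probability $\rho$, the Fourier expansion gives

$$\mathbb E(f(D')-f(D))^2=2\sum_S\hat f(S)^2\big(1-(1-2\rho)^{|S\cap J|}\big).\tag{4}$$

We use three results from the literature.

**(A) Matrix concentration [15].** Let all matrices be symmetric of size at most $N$. If $X_j\succeq0$ are independent, $\|X_j\|\le L$ and $\|\sum\mathbb EX_j\|\le t/6$, then $\Pr[\|\sum X_j\|\ge t]\le N2^{-t/L}$. For fixed $M_j$, we have $\Pr[\|\sum\epsilon_jM_j\|\ge t]\le2N\exp(-t^2/(2\|\sum M_j^2\|))$.

**(B) Concentration on the cube [16, Theorem 5.3].** If $\sum_i(f(D)-f(D\triangle i))_+^2\le v$ everywhere, then $\Pr[f\ge\mathbb Ef+t]\le e^{-t^2/v}$.

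**(C) Polynomial threshold functions [17].** For a polynomial $p$ of degree at most $q$ on $\{\pm1\}^m$, the expected number of coordinates whose flip changes $\operatorname{sgn}p$ is at most $8q\sqrt m$.

Result (C) is from a recent preprint and is used only in Theorem 3. Kane's published bound [18], which is $\sqrt m\,(\log m)^{O(q\log q)}2^{O(q^2\log q)}$, yields the same exponents, as we note after that theorem.

## 3. SENSITIVITY ANALYSIS VIA THE NOISE-TO-CURVATURE RATIO

### 3.1 Bounds at a Fixed Training Set

#### 3.1.1 One modified instance

Put $v_i=w(D\triangle i)-w(D)$, $e_{ki}=z_k^\top v_i$ and $\tilde\alpha_i=\alpha(m_i+e_{ii})$.

**Lemma 1 (First Differences).** We have $\|v_i\|\le\sqrt2/\lambda$, $|e_{ki}|\le2/\lambda$, $\|v_i\|_H^2\le4/\lambda$, and

$$Hv_i=-\epsilon_i\tilde\alpha_iz_i-\sum_{k\in D}r_{ki}z_k,\qquad |r_{ki}|\le\kappa_ke_{ki}^2.\tag{5}$$

If weights $\omega_i\ge0$ satisfy $\sum_i\omega_i\alpha_i^2z_iz_i^\top\preceq\Theta H$, then for every $u$,

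$$\sum_i\omega_i(u^\top v_i)^2\le K\Theta\|u\|_*^2.\tag{6}$$

In particular, (6) holds with $\omega=1_T$ and $\Theta=\Lambda_T$, and with $\omega_i=\sigma_i1_{i\in D}$ and $\Theta=1$.

*Proof.* Stationarity gives $\nabla P_D(w+v_i)=-\epsilon_i\tilde\alpha_iz_i$. Strong convexity then yields $\|v_i\|\le\sqrt2/\lambda$. Hence the Hessian is at least $H/2$ on the segment from $w$ to $w+v_i$, and $\|v_i\|_H^2\le2|e_{ii}|\le4/\lambda$. Taylor's formula gives (5).

Let $R$ be the least constant with $\sum_i\omega_i(u^\top v_i)^2\le R\|u\|_*^2$ for all $u$. Put $u_k=z_k^\top H^{-1}u$. By (5), Cauchy–Schwarz and (1),

$$(u^\top v_i)^2\le K\alpha_i^2u_i^2+\frac K\lambda\sum_{k\in D}\kappa_ku_k^2e_{ki}^2 .$$

Sum with weights $\omega_i$ and use $\sum_i\omega_ie_{ki}^2\le2R/\lambda$. This gives $R\le K\Theta+KR/\lambda^2$, which proves (6). ∎

#### 3.1.2 Several modified instances

**Lemma 2 (Higher Differences).** There is an absolute constant $K_0$ with the following property. Let $T\subseteq D$, $\beta\ge\lambda^{-1/2}$ and $\Lambda_T(D)\le\beta^2\lambda$. If $q\ge1$ and $K_0\beta\sqrt q\le1$, then

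$$\sum_{I\subseteq T,\ |I|=q}(\Delta_Is)^2\le(K_0\beta\sqrt q)^{2q}.$$

*Proof.* For complex $|\zeta|\le1$ we have $|\kappa(m+\zeta)|\le e\,\kappa(m)$, because $(\log\kappa)'=-\tanh(\cdot/2)$ has modulus at most one there. By Cauchy's estimate,

$$\ell'(m_k+\zeta)=-\alpha_k+\kappa_k\sum_{p\ge1}b_{kp}\zeta^p,\qquad b_{k1}=1,\quad|b_{kp}|\le2 .$$

For small $t\in\mathbb R^T$, let $w+v(t)$ minimize $P_D+\sum_{j\in T}t_j\ell(z_j^\top\cdot)$. Then

$$Hv=\sum_{j\in T}t_j\alpha_jz_j-\sum_{k\in D}\kappa_kz_k\sum_{p\ge2}b_{kp}(z_k^\top v)^p-\sum_{j\in T}t_j\kappa_jz_j\sum_{p\ge1}b_{jp}(z_j^\top v)^p.\tag{7}$$

Reading products as tensor products, (7) recursively defines linear maps $W_r$ with $v(t)=\sum_{r\ge1}W_rt^{\otimes r}$. Write the operator norm of $W_r$, from the Euclidean norm to $\|\cdot\|_H$, as $\sqrt\lambda\,\beta^rc_r$. The hypothesis gives $c_1\le1$.

Put $E_{kr}=W_r^\top z_k$, so that $\|E_{kr}\|\le2\beta^rc_r$. By (1), the matrix with rows $\sqrt{\kappa_k}E_{kr}$, $k\in D$, has operator norm at most $\sqrt\lambda\beta^rc_r$. Take the inner product of (7) with a vector $u$ satisfying $\|u\|_H=1$. Using $\|AB\|_F\le\|A\|\|B\|_F$, a term from the second sum obeys

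$$\Big\|\sum_{k\in D}\kappa_k(z_k^\top u)b_{kp}\,E_{kr_1}\otimes\cdots\otimes E_{kr_p}\Big\|\le2\sqrt\lambda\prod_{a=1}^p(2\beta^{r_a}c_{r_a}).$$

In the third sum, the tensors for different $j$ are orthogonal because of the factor $t_j$. Such a term has norm at most $2\prod_a(2\beta^{r_a}c_{r_a})$, where now $\sum_ar_a=r-1$.

Since $\sqrt\lambda\beta\ge1$, the series $\sum c_r\zeta^r$ is majorized by the solution with $f(0)=0$ of

$$f=\zeta+2\sum_{p\ge2}(2f)^p+2\zeta\sum_{p\ge1}(2f)^p .$$

This solution is analytic at zero by the implicit function theorem. Hence $c_r\le K^r$.

The series for $v(t)$ therefore converges when $K\beta\|t\|<1$, and it solves the stationarity equation there by analytic continuation. For $K_0=4K$, this ball contains $t=-1_J$ whenever $J\subseteq T$ and $|J|\le q$. At that point $w+v(t)=w(D\setminus J)$.

By inclusion–exclusion, $\Delta_Is$ is a signed sum over $r\ge q$ of the entries of $W_r^\top x$ whose indices form exactly the set $I$. There are at most $q^r$ such entries for each $r$, and different sets $I$ use different entries. Thus

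$$\Big(\sum_I(\Delta_Is)^2\Big)^{1/2}\le\sum_{r\ge q}q^{r/2}\|W_r^\top x\|\le2\sum_{r\ge q}(K\beta\sqrt q)^r\le(K_0\beta\sqrt q)^q .\qquad∎$$

### 3.2 Bounds at a Random Training Set

In this subsection $D=D_0$.

#### 3.2.1 Soft directions are rare

**Theorem 1 (Noise-to-Curvature Ratio).** For every pool,

$$\mathbb E\Lambda\le K\lambda\,\mu^{2/3}\log^{1/3}N .$$

*Proof.* **Step 1: a deterministic reference.** Let $\bar w$ minimize $\frac\lambda2\|w\|^2+\frac12\sum_{j\le N}\ell(z_j^\top w)$, and put $\bar\alpha_j=\alpha(z_j^\top\bar w)$. Then $g=-\nabla P_D(\bar w)=\frac12\sum_j\epsilon_j\bar\alpha_jz_j$ satisfies $\mathbb E\|g\|^2\le N$. Since $\alpha$ is decreasing and 1-Lipschitz,

$$\lambda\|w-\bar w\|^2+\sum_{j\in D}(\alpha_j-\bar\alpha_j)^2\le g^\top(w-\bar w).$$

So the sum over $D$ has expectation at most $N/\lambda$. Adding an absent instance $j$ changes $\alpha_j$ by at most $2/\lambda$. Consequently

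$$R:=\frac2\lambda\sum_{j\le N}(\alpha_j-\bar\alpha_j)^2\quad\text{satisfies}\quad\mathbb ER\le KN/\lambda^2.\tag{8}$$

Define

$$\gamma=(N\lambda)^{2/3}\log^{1/3}N,\quad \Sigma=\sum_{j\le N}\bar\alpha_j^2z_jz_j^\top,\quad Q=(\gamma I+\Sigma)^{-1},\quad B_{ij}=\bar\alpha_i\bar\alpha_jz_i^\top Qz_j .$$

The matrix $B$ is deterministic and $0\preceq B\preceq I$. Also $|B_{ij}|\le2/\gamma$ and $\sum_iB_{ij}^2\le B_{jj}\le2/\gamma$. Let $B_D$ be its principal submatrix on $D$. Let $X$ have rows $\alpha_jz_j^\top$ for $j\in D$, and put

$$\Gamma=\operatorname{tr}(B_DXH^{-1}X^\top)\ge0 .$$

**Step 2: the total loss bounds $\Gamma$.** Consider $\Xi=\sum_{j\in D}\ell_j\,(B\epsilon)_j$. Comparison with $w=0$ gives $\sum_{j\in D}\ell_j\le N$. The losses are nonnegative, so Hoeffding's inequality gives

$$\mathbb E|\Xi|\le N\,\mathbb E\|B\epsilon\|_\infty\le KN\sqrt{(\log N)/\gamma}.\tag{9}$$

On the other hand, $\Xi=\sum_i\epsilon_if_i$ with $f_i=\sum_{j\in D}B_{ij}\ell_j$. By (2), $\mathbb E\Xi=\mathbb E\sum_{i\in D}\Delta_if_i$. For $i\in D$, Lemma 1 gives

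$$\Delta_if_i=\sum_{j\in D}B_{ij}\big(\ell(m_j)-\ell(m_j+e_{ji})\big)+B_{ii}\ell(m_i+e_{ii})=(B_DXv_i)_i+O\Big(\frac{1+\ell_i}\gamma\Big).$$

By (5) and (1), $v_i=-\alpha_iH^{-1}z_i+\delta_i$ with $\|\delta_i\|_H\le K\lambda^{-3/2}$. The main terms sum to $-\Gamma$. Since $B_D^2\preceq B_D$, Cauchy–Schwarz bounds the contribution of the $\delta_i$ by

$$\|B_DXH^{-1/2}\|_F\Big(\sum_i\|\delta_i\|_H^2\Big)^{1/2}\le K\sqrt{\Gamma N/\lambda^3}\le\frac\Gamma2+\frac{KN}{\lambda^3}.$$

The remaining errors sum to $O(N/\gamma)$. With (9), we obtain

$$\mathbb E\Gamma\le KN\sqrt{(\log N)/\gamma}+KN/\lambda^3.\tag{10}$$

**Step 3: from $\Gamma$ to $\Lambda$.** Let $\Sigma_D=\sum_{j\in D}\bar\alpha_j^2z_jz_j^\top$. Apply (A) with $M_j=\bar\alpha_j^2Q^{1/2}z_jz_j^\top Q^{1/2}$ and $t=1/2$. Outside an event of probability $2Ne^{-\gamma/16}$, we get $\Sigma\preceq\gamma I+4\Sigma_D$. The exceptional event is negligible because $\Lambda\le2N/\lambda$.

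Let $\|u\|_H=1$, so that $\|u\|^2\le1/\lambda$. Put $\bar u=(\bar\alpha_jz_j^\top u)_{j\in D}$ and $a=u^\top\Sigma_Du$. Since $\|\bar u-Xu\|^2\le R$,

$$u^\top\Sigma_DQ\Sigma_Du=\bar u^\top B_D\bar u\le2\Gamma+2R .$$

Cauchy–Schwarz gives

$$a^2\le(2\Gamma+2R)\,u^\top Q^{-1}u\le(2\Gamma+2R)(2\gamma/\lambda+4a).$$

Hence $a\le\gamma/\lambda+12(\Gamma+R)$, and

$$\sum_{j\le N}\alpha_j^2(z_j^\top u)^2\le2u^\top\Sigma u+2R\le K(\gamma/\lambda+\Gamma+R).$$

Maximize over $u$ and use (8) and (10):

$$\mathbb E\Lambda\le K(N^2\log N/\lambda)^{1/3}+KN/\lambda^2 .$$

The last term is absorbed because $N\le\lambda^5$. ∎

#### 3.2.2 Polynomial approximation

Fix $q=\lceil\log N\rceil$, $\beta=c_1/\log N$ and $\theta=\beta^2\lambda$, where $c_1$ is a small absolute constant. Fixing $T$ and the signs outside $T$ determines a cube of training sets. Call this cube *tame* if $\Lambda_T\le\theta/3$ on at least half of it.

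**Lemma 3 (Tame Cubes).** On a tame cube there is a polynomial $p$ of degree less than $q$ in $(\epsilon_j)_{j\in T}$ with $\Pr[|s-p|\ge N^{-2}]\le2N^{-3}$.

*Proof.* Assume $T\ne\emptyset$. Let $u$ attain $\Lambda_T(D)$. Put $\nu_j=\alpha_j^2(z_j^\top u)^2/\Lambda_T(D)$ for $j\in T$, and $\nu'_j=\kappa_j(z_j^\top u)^2$ for $j\in D$. Each family sums to at most one. For $i\in T$, testing the quotient that defines $\Lambda_T(D\triangle i)$ with the same $u$ gives

$$\log\frac{\Lambda_T(D)}{\Lambda_T(D\triangle i)}\le K\Big(\sum_j\nu_j|e_{ji}|+\sum_j\nu'_j|e_{ji}|+\kappa_i(z_i^\top u)^2\Big).$$

The right side is at most $K/\lambda$. By Jensen's inequality, (6) and $\kappa_i\le\alpha_i$, its squares sum over $i\in T$ to at most $K\Lambda_T(D)/\lambda$.

Let $f$ be $\log(\Lambda_T/\theta)$ clipped to $[-1,0]$. If $\Lambda_T(D)>2\theta$, no single toggle lowers $f$. Thus (B) applies with $v=K\beta^2$. Tameness gives $\mathbb Ef\le-1/2$, so

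$$\Pr[\Lambda_T\ge\theta]\le e^{-c/\beta^2}.$$

Let $p$ be the part of the Fourier expansion of $s$ of degree less than $q$. Apply Lemma 2 to $T\cap D$ when $\Lambda_T<\theta$, and use $|\Delta_Is|\le2^q$ otherwise. Since $\Delta_Is$ does not depend on the signs in $I$,

$$\mathbb E(s-p)^2\le4^{-q}\,\mathbb E\sum_{\substack{I\subseteq T\\|I|=q}}(\Delta_Is)^2=2^{-q}\,\mathbb E\sum_{\substack{I\subseteq T\cap D\\|I|=q}}(\Delta_Is)^2\le(K_0\beta\sqrt q)^{2q}+(4N)^qe^{-c/\beta^2}.$$

For small $c_1$ this is at most $2N^{-7}$. Markov's inequality finishes the proof. ∎

#### 3.2.3 Ties

The polynomial determines the label unless the score is almost zero. The bias coordinate makes that event unlikely.

**Lemma 4 (Near Ties).** $\Pr[|s(D)|<N^{-2}]\le K\lambda^{-1/2}$.

*Proof.* **Step 1.** We first show that $|D|\ge N/4$ implies

$$\sum_{j\in D}\sigma_j|\Delta_js|\ge c.\tag{11}$$

All sums in this step run over $D$. Put $a_j=z_j^\top H^{-1}x$ and $h=(h_0,\tilde h)=H^{-1}\sum\kappa_jx_j$. By (5), $\Delta_js=\tilde\alpha_ja_j+\sum_ka_kr_{kj}$. By (6), $\sum_j\sigma_j|r_{kj}|\le K\kappa_k/\lambda$. Hence

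$$\sum\sigma_j|\Delta_js|\ge\tfrac14\sum\kappa_j|a_j|\ge\tfrac14x^\top h .$$

Let $S=\sum\kappa_j$, $\bar x=\sum\kappa_j\tilde x_j/S$ and $G=\sum\kappa_j(\tilde x_j-\bar x)(\tilde x_j-\bar x)^\top$. The equations defining $h$ read

$$\lambda h_0=S(1-h_0-\bar x^\top\tilde h),\qquad \tilde h=h_0\,\lambda(\lambda I+G)^{-1}\bar x .$$

They give $h_0\ge(5/4+\lambda/S)^{-1}$ and $\|\tilde h\|\le h_0/2$, so $x^\top h\ge3h_0/4$.

It remains to show $S\ge c\lambda$. If $\|w\|\le1$, then $S\ge|D|/8\ge\lambda/32$. If $\|w\|>1$, use stationarity and the inequality $\alpha_j\le2\kappa_j$ for $m_j>0$. They give $\lambda\|w\|^2=\sum\alpha_jm_j\le3S\|w\|$, so $S\ge\lambda/3$. This proves (11).

**Step 2.** Let $\pi_j=\sigma(z_j^\top w(D\setminus j))$, $U_j=\pi_j\Delta_js$ and $Z=\sum_j\epsilon_jU_j$. We claim that $\mathbb EZ^2\le K/\lambda$.

We have $\pi_j\asymp\sigma_j$, so (6) gives $\sum_{j\in D}U_j^2\le K/\lambda$. For distinct $i,j\in D$, put $g_{ji}=z_j^\top(w(D\setminus\{i,j\})-w(D\setminus j))$. The product rule gives

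$$|\Delta_iU_j|\le K\sigma_j\big(|g_{ji}||\Delta_js|+|\Delta_i\Delta_js|\big).$$

Therefore

$$\sum_{i\ne j\in D}|\Delta_iU_j\,\Delta_jU_i|\le K\sum_{i\ne j\in D}\sigma_i\sigma_j\big(g_{ji}^2(\Delta_js)^2+(\Delta_i\Delta_js)^2\big).$$

The first part is at most $K/\lambda^2$, by (6) at $D\setminus j$ and then at $D$.

For the second part, put each $j\in D$ into a random set $T$ independently with probability $\sigma_j$. That part equals $\mathbb E_T\sum_{i\ne j\in T}(\Delta_i\Delta_js)^2$. Since $\sigma_j\alpha_j^2\le\kappa_j$, (A) gives $\Lambda_T\le6$ except with probability $N2^{-3\lambda}$. Lemma 2, for second differences and with parameter $\sqrt{6/\lambda}$, then bounds the expectation by $K/\lambda^2$. The claim follows from (3).

**Step 3.** Let $\tau=N^{-2}$ and $f=1_{s>\tau}+1_{s>-\tau}$. Since $f$ increases with $s$, (2) gives

$$\mathbb E\sum_{j\in D}\pi_j|\Delta_js||\Delta_jf|=\mathbb E[fZ]\le K\lambda^{-1/2}.$$

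If $|s|<\tau$, then $|\Delta_jf|\ge1$ whenever $|\Delta_js|\ge2\tau$. If also $|D|\ge N/4$, (11) shows that the sum inside the expectation is at least $c-2N\tau$. Finally, $\Pr[|D|<N/4]\le e^{-N/8}$. ∎

### 3.3 Sensitivity analysis tasks

#### 3.3.1 Sensitivity of coefficients

**Theorem 2 (Sensitivity of coefficients).** For every pool and every unit vector $\eta$,

$$V_\rho(\eta)\le K\rho\,\min\{\mu,\ \mu^{2/3}\log^{1/3}N\}.$$

*Proof.* By (4), $V_\rho(\eta)\le\rho\,\mathbb E\sum_i(\eta^\top v_i)^2$. By (6), this is at most $K\rho\,\mathbb E\Lambda/\lambda$. Apply Theorem 1 and the bound $\Lambda\le2N/\lambda$. ∎

#### 3.3.2 Sensitivity of test instance labels

**Theorem 3 (Sensitivity of test instance labels).** For every pool and every test instance $x$,

$$F_\rho(x)\le K(\log N)^3\sqrt{\rho/\rho_\star}+K\lambda^{-1/2}.$$

*Proof.* We may assume $\rho\ge N^{-2}$, since otherwise $\Pr[T_0\ne\emptyset]\le1/N$. Let $\xi_j$ be independent and uniform on $[0,1]$. Define nested sets

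$$T_l=\{j:\xi_j\le2^l\rho\},\qquad 0\le l\le L=\lfloor\log_2(1/\rho)\rfloor .$$

Let $\mathcal G_l$ be the event that the cube with free coordinates $T_l$ through $D_0$ is tame, and put $\mathcal G_{L+1}=\emptyset$.

Apply (A) conditionally on $D_0$, followed by Markov's inequality and Theorem 1. For $l\le L$ this gives

$$\Pr[\mathcal G_l^c]\le2\Pr[\Lambda_{T_l}>\theta/3]\le2\Pr[18\cdot2^l\rho\Lambda>\theta]+N^{-2}\le2^l\rho M+N^{-2},\tag{12}$$

where $M=K\beta^{-2}\mu^{2/3}\log^{1/3}N$.

Let $\mathcal F$ be the event that the label changes and both scores have modulus at least $N^{-2}$. Condition on $T_l$, on $T_{l+1}$ if $l<L$, and on the signs outside $T_l$. This determines $\mathcal G_l$ and $\mathcal G_{l+1}$. Suppose that $\mathcal G_l$ holds, and take $p$ from Lemma 3.

The values $\lceil\xi_j/\rho\rceil$ split $T_l$ into $2^l$ exchangeable classes, the first of which is $T_0$. Multiplying the signs in each class by a common independent random sign leaves their distribution unchanged. As a function of these $2^l$ new signs, $p$ has degree at most $q$. By (C) and exchangeability, toggling $T_0$ changes $\operatorname{sgn}p$ with probability at most $8q2^{-l/2}$. Hence

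$$\Pr[\mathcal F\cap\mathcal G_l\cap\mathcal G_{l+1}^c]\le8q2^{-l/2}\Pr[\mathcal G_{l+1}^c]+4N^{-3}.$$

Either $\mathcal G_0$ fails, or $\mathcal G_l\cap\mathcal G_{l+1}^c$ holds for some $l\le L$. By (12),

$$\Pr[\mathcal F]\le Kq\sum_{l\ge0}2^{-l/2}\min\{1,2^l\rho M\}+8q2^{-L/2}+\frac KN\le Kq\sqrt{\rho(1+M)}+\frac KN .$$

Adding the bound of Lemma 4 for both $D_0$ and $D_1$ proves the theorem. ∎

To use [18] in place of (C), fix $0<\varepsilon\le1/10$ and take $\beta=N^{-\varepsilon}$ and $q=\lceil4/\varepsilon\rceil$ in Lemma 3. The same proof gives Theorem 3 with $K_\varepsilon N^{2\varepsilon}$ in place of $K(\log N)^3$.

## 4. RESULTS ON A CONSTRUCTED DATA SET

We now show that both exponents are attained.

**Data set.** Let $Y$ be the largest even integer not exceeding $\mu^{1/3}/\log N$. Assume for now that $Y$ exceeds a large absolute constant. Put

$$A=100Y\log N,\qquad n_f=\lceil\lambda^2Y^2\rceil,\qquad n_o=2\lfloor\lambda/100\rfloor .$$

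The pool consists of the following vectors $z\in\mathbb R^4$.

| Role | Vector $z$ | Number of copies |
|---|---|---|
| Drivers | $(1,-\frac14,\pm\frac14,0)$ | $n_f$ of each sign |
| Teeth, $-Y\le g\le Y$ | $(1,-\frac{20g}A,\frac14,\frac{(-1)^g}4)$ | $n_o$ each, but $n_o/2$ for $g=Y$ |
| Anchors | $(1,0,0,0)$, $(-1,0,0,0)$, $(1,\frac{\log2}A,0,0)$, $(-1,-\frac{\log2}A,0,0)$ | the remaining $(1-o(1))N$, in proportions $1:1:2:1$ up to rounding |

Write $w=(b,a,t,h)$ and take $x=(1,0,0,\frac12)$. The anchors fix $b$ and $a$. The drivers are so badly misclassified that they move $t$ with almost no curvature. The teeth make the sign of $h$ oscillate with $t$.

Let $n_+$, $n_-$ and $n_g$ count the drivers and teeth present in $D$. Let $\mathcal E$ be the event that the anchor counts are within $N^{2/3}$ of their means, that $|n_--n_f/2|\le\sqrt{n_f}$, and that

$$\Big|\sum_{g\ge g_0}(-1)^gn_g-(-1)^{g_0}\frac{n_o}4\Big|\le\frac{n_o}{20}\qquad\text{for all }|g_0|\le Y.\tag{13}$$

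Since $Y\le\lambda/\log N$, Kolmogorov's maximal inequality shows that (13) fails with probability $O(1/\log N)$. With Chebyshev's inequality, this gives $\Pr[\mathcal E]\ge1/2$.

**Lemma 5 (Oscillation).** Fix all counts other than $n_+$ so that $\mathcal E$ holds, and let $|n_+-n_-|\le2\lambda Y$. Then

$$|4t-(n_+-n_-)/\lambda|\le Y/10.\tag{14}$$

Moreover, this range contains values $j_1<\dots<j_R$ of $n_+$, with $R\ge\max\{2,cY\}$, at which $s$ alternates in sign and $|s|\ge c$.

*Proof.* Use the variables $b$ and $a'=a/A$, and divide the objective by $N$. Drivers and teeth contribute $O(A(n_f+\lambda Y)/N)=o(1)$ to the gradient in these variables. Also $\lambda A^2/N=o(1)$. The anchor and penalty terms therefore converge locally uniformly to a positive multiple of

$$\ell(b)+\ell(-b)+2\ell(b+a'\log2)+\ell(-b-a'\log2).$$

This function is strictly convex with minimizer $(0,1)$. By convexity, $b=o(1)$ and $a=(1+o(1))A$, uniformly over the allowed counts.

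The stationarity equation for $t$ is

$$4\lambda t=n_+\alpha_+-n_-\alpha_-+\sum_gn_g\alpha_g .$$

The last sum lies in $[0,\lambda Y/20]$. For $|t|\le Y$ the driver margins are below $-\log N$, so the driver term is within $1$ of $n_+-n_-$. That term decreases in $t$, which rules out $|t|>Y$. This proves (14).

Put $\phi=tA/(80a)$. Tooth $g$ has margin $b+20(a/A)(\phi-g)+(-1)^gh/4$. As $n_+$ crosses its range, $\phi$ moves from below $-Y/250$ to above $Y/250$. By Lemma 1, it does so in steps of size $O(1/\lambda)$.

Suppose that $|\phi-g_0+\frac12|\le0.1$. The stationarity equation for $h$ is

$$4\lambda h=\sum_g(-1)^gn_g\alpha_g .$$

For $|h|\le1$, replacing each $\alpha_g$ by $1_{g\ge g_0}$ changes the right side by at most $3e^{-7}n_o$. By (13), the right side then has sign $(-1)^{g_0}$ and modulus at least $\lambda/400$. It decreases in $h$, so the solution satisfies $(-1)^{g_0}h\ge1/1600$. Hence $(-1)^{g_0}s\ge c$.

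Take the $j_r$ to be the first passages of $\phi$ over successive half-integers in $(-Y/250,Y/250)$. ∎

### 4.1 Results on sensitivity of coefficients task

**Theorem 4 (Lower bound for coefficients).** If $\mu\ge K\log^3N$, some pool and unit vector $\eta$ satisfy

$$V_\rho(\eta)\ge c\rho\,\mu^{2/3}/\log^2N .$$

*Proof.* Take $\eta=(0,0,1,0)$. On $\mathcal E$, the difference $n_+-n_-$ lies in each of the intervals $\pm[\lambda Y,2\lambda Y]$ with probability at least $c$. By (14), $\operatorname{Var}t\ge cY^2$. By (4), $V_\rho(\eta)\ge4\rho\operatorname{Var}t$. ∎

### 4.2 Results on sensitivity of test instance labels task

**Theorem 5 (Lower bound for labels).** There are a pool and a test instance, of dimension at most four, such that

$$F_\rho(x)\ge c\min\Big\{1,\ \frac{\sqrt{\rho/\rho_\star}}{\log N}\Big\}\qquad\text{for all }\ \rho_\star/\lambda\le\rho\le\tfrac12 .$$

*Proof.* First suppose that $Y$ is large, and use the pool above. By (4), $F_\rho(x)$ cannot increase if we lower $\rho$ or toggle only the positive drivers. So assume that only these are toggled and that $\rho\le c_2/Y^2$, for a small constant $c_2$. We still have $\rho n_f\ge1$. Condition on the other counts, within $\mathcal E$.

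Put $d_0=\lceil\sqrt{\rho n_f}\rceil$, and let $n_+'$ be the count after the modification. Given $n_+=j$, the increment is a difference of independent binomials with parameters $(n_f-j,\rho)$ and $(j,\rho)$. Stirling's formula gives

$$\Pr[n_+=j,\ n'_+=j+d]\ge\frac c{d_0\sqrt{n_f}}\qquad\text{for }|j-n_f/2|\le4\sqrt{n_f},\ \ 1\le d\le d_0.\tag{15}$$

One instance changes $s$ by at most $2/\lambda$. For small $c_2$, the label is therefore constant within distance $d_0$ of each $j_r$ from Lemma 5. So for each $d\le d_0$, every residue class modulo $d$ contains some $j\in[j_r,j_{r+1})$ whose label differs from that of $j+d$. Summing (15),

$$F_\rho(x)\ge\sum_{d\le d_0}\frac{c\,(R-1)\,d}{d_0\sqrt{n_f}}\ge cY\sqrt\rho .$$

This is the required bound.

If $Y$ is bounded, then $\rho_\star^{-1/2}\le K\log N$, and it suffices to show $F_\rho(x)\ge c\sqrt\rho$. Take $\tilde x=0$ and $\tilde x_j=0$ for all $j$, with $n_f=\lfloor N/2\rfloor$ positive instances and the rest negative. The label is $\operatorname{sgn}(n_+-n_-)$, where $n_\pm$ now count the two classes. Here $\rho n_f\ge1/3$, which suffices for (15). With probability at least $c$ we have $|n_--n_f/2|\le\sqrt{n_f}$, and the same count with one sign change gives $c\sqrt\rho$. ∎

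For $\rho\ge\rho_\star/\lambda$, the term $\lambda^{-1/2}$ in Theorem 3 is at most $\sqrt{\rho/\rho_\star}$. In this range, Theorems 3 and 5 together give

$$\sup_{\text{pools},\ x}F_\rho(x)=\min\{1,\sqrt{\rho/\rho_\star}\}\quad\text{up to logarithmic factors.}$$

## 5. CONCLUSION

We determined how much random modification regularized logistic regression can absorb. In the notation of [1], for $n_0^{-4/5}\lesssim C\lesssim1$ the critical value of $P_{up}$ is $\min\{1,(C^2n_0)^{2/3}\}$, up to logarithmic factors. Below it, each test label is unlikely to change, whatever the data set. Above it, a label can change with constant probability in dimension four. For weak regularization, the mean square change of a fixed score grows like $(C^2n_0)^{-2/3}$ in the worst case, while the squared radius of the sphere can grow like $(C^2n_0)^{-1}$.

The bounds concern random modifications and do not certify an individual update. Two questions remain open. The range $C<n_0^{-4/5}$ is not covered, because the error term (8) then dominates Theorem 1. The L2-SVM is not covered either, because its curvature is discontinuous.
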